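# The two-hop degree is unavoidable in learning networked dynamical systems at one frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a networked linear dynamical system on $p$ nodes can be learned from the Fourier coefficients of $n$ trajectories at a single frequency. Doddi, Deka, Talukdar and Salapaka give the sufficient condition $n\gtrsim d\,m^{-2}\log p$, where $d$ is the two-hop degree and $m$ is the smallest imaginary part of a Wiener filter on an edge. We determine how far this can be improved. Up to logarithms and a factor $d^{o(1)}$, the optimal $n$ is $\min\{d,m^{-4}\}+m^{-2}$. The main step is a family of well-conditioned networks with maximum degree $\Delta$ on which every single-frequency estimator needs $\Delta^{2-o(1)}$ trajectories, even when it has to choose between only two known graphs. The proof uses an information-percolation inequality for Gaussian samples with hidden signs.

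## 1 INTRODUCTION

In a networked linear dynamical system (LDS), each node is driven by its neighbors and by an unobserved input. If the inputs are independent across nodes, the inverse power spectral density of the states is supported on pairs at distance at most two (Materassi and Salapaka, 2012). Its imaginary part is supported on the true edges (Talukdar et al., 2020). Thus one frequency can reveal the topology, whatever the input spectra are.

Doddi et al. (2022) analyze a regularized Wiener filter built on this observation. At fixed conditioning, their bound on the number of trajectories is $O(d\,m^{-2}\log p)$. The two-hop degree $d$ can be as large as $\Delta^2$, although the model has only $O(\Delta)$ coefficients per node. One might therefore expect that $d$ is an artifact of node-wise regression, and that an estimator using the full model would avoid it. We show that no single-frequency estimator does.

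**Prior Work:** In related models the two-hop degree can be avoided. For acyclic networks with equal input spectra, Veedu et al. (2024) show that the single-frequency sample complexity is governed by the in-degree. For networks obeying conservation laws, Rayas et al. (2024) avoid it by estimating the network matrix directly.

Debiased inference for inverse spectral densities is developed by Krampe and Paparoditis (2022) and Deb et al. (2026). For independent real Gaussian samples, the entrywise rate of Ren et al. (2015) gives accuracy $m$ from $O((d/m+m^{-2})\log p)$ samples. Their lower bound hides many very weak edges, which the margin condition here forbids. The usual Fano argument (Wang et al., 2010) gives a lower bound of order $m^{-2}\log p$.

When $d\asymp m^{-4}$, these approaches leave the exponent of $1/m$ between $2$ and $5$, and the bound of Doddi et al. has exponent $6$. We show that the exponent is $4$.

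**Hidden signs:** Our lower bound is guided by the difficulty of estimating a quadratic functional under an unknown design covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Here that difficulty has to be produced by a sparse network whose edges all meet the margin. We do so by hiding signs at the nodes. Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) bound the flow of information about such signs when edges are observed through independent channels. Entries of a sample covariance matrix are dependent, so we prove an analogue for Gaussian samples.

Section 2 gives the model and the theorems. Section 3 contains the construction and the lemmas about it. Section 4 proves the theorems, Section 5 proves the lemmas, and Section 6 lists what remains open.

## 2 MAIN RESULTS

Let $G=([p],E)$ be a connected undirected graph. We consider the stationary solution of
$$x(k+1)=h\,x(k)+e(k).\tag{1}$$
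The real matrix $h$ is stable, and for $i\ne j$ we have $h_{ij}\neq0$ exactly when $(ij)\in E$. The components of $e$ are independent, zero-mean, stationary Gaussian processes.

Fix a frequency $f\in(0,\pi)$ and write $\iota=\sqrt{-1}$. Let
$$R_x(\tau)=\mathbb E[x(\tau)x(0)^T],\qquad \Phi_x=\sum_\tau R_x(\tau)e^{-\iota f\tau},\qquad K=\Phi_x^{-1}.$$
We assume $\|R_x(\tau)\|\le C\delta^{-|\tau|}$ for some $C>0$ and $\delta>1$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $|M|$ is the entrywise absolute value of a matrix, and $\mathbf e_i$ is a standard basis vector.

**Topology Learning:** From $n$ trajectories $x^r$ of length $N$, the estimator receives
$$X^r=\frac1{\sqrt N}\sum_{k=0}^{N-1}x^r(k)e^{-\iota fk},\qquad r=1,\dots,n.\tag{2}$$
The trajectories are either independent (*restart & record*) or adjacent segments of one trajectory (*consecutive*). By $N=\infty$ we mean that the $X^r$ are i.i.d. circular complex Gaussian vectors with covariance $\Phi_x$.

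**Lemma 2.1** (Talukdar et al., 2020). *$K_{ij}=0$ if $i,j$ are at distance more than two, and $\Im K_{ij}=0$ if $(ij)\notin E$.*

Indeed, the input spectral density $\Phi_e$ is real and diagonal, and
$$K=(e^{\iota f}I-h)^*\Phi_e^{-1}(e^{\iota f}I-h),\qquad \Im K=\sin f\,(\Phi_e^{-1}h-h^T\Phi_e^{-1}).\tag{3}$$

The Wiener filter is $W_i[j]=-K_{ij}/K_{ii}$. Fix $L,U>0$ with $\kappa:=U/L\ge2$. Let $\mathcal N(p,d,m)$ be the class of systems (1) such that

- $LI\preceq K\preceq UI$;
- every node has at most $d$ other nodes within distance two;
- $|\Im W_i[j]|\ge m$ whenever $(ij)\in E$.

These are the parameters used by Doddi et al. Let $n^*(p,d,m)$ be the least $n$ for which, at $N=\infty$, some estimator returns $E$ with probability at least $2/3$ on every member of the class.

### 2.1 A Tournament Estimator

The upper bound compares candidate graphs in pairs, in the spirit of Birgé (1983). Rescale the data so that $L=1$. Given a failure probability $\epsilon$, put
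$$\rho=1-\frac1{4\kappa},\qquad \bar t=\Big\lceil4\kappa\log\frac{12\kappa}m\Big\rceil,\qquad n_t=\Big\lceil c_1\big(d+\bar t+\rho^{\bar t-t}m^{-2}\big)\log\frac p\epsilon\Big\rceil,$$
where $c_1=c_1(\kappa)$ is large. Split the data into batches of sizes $n_1,\dots,n_{\bar t}$. Let $\Psi_t$ be the average of $X^r(X^r)^*$ over batch $t$.

Consider two distinct graphs of two-hop degree at most $d$. Let $\Pi_i$ be the coordinate projection onto the nodes within distance two of $i$ in either graph. Compute
$$\hat k_i^{0}=0,\qquad \hat k_i^{t}=\hat k_i^{t-1}-\tfrac12\Pi_i\big(\Psi_t\hat k_i^{t-1}-\mathbf e_i\big).\tag{4}$$
Each pair $i<j$ on which the graphs differ casts one vote. It votes for the graph containing it if $|\Im\hat k_i^{\bar t}[j]|\ge m/2$, and for the other graph otherwise. The estimator returns the graph that wins a strict majority against every other candidate, if there is one.

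### 2.2 Main Results

**Theorem 2.1** (two-hop lower bound). *For every $\gamma\in(0,1)$ there is $d_0=d_0(\gamma,f)$ such that the following holds. If $d\ge d_0$, $p\ge d^{3/2}$ and $0<m\le d^{-1/4}$, then $\mathcal N(p,d,m)$ contains a finite family with these properties.*

*(a) Every member has white inputs of equal variance, $\|h\|\le(1+|\cos f|)/2$, and maximum degree at most $\sqrt d$.*

*(b) Only two graphs occur in the family.*

*(c) If $n\le d^{1-\gamma}$, every estimator based on (2) fails with probability at least $0.49$ on some member. This holds for $N=\infty$, and for all sufficiently large finite $N$ in both recording regimes.*

The next bound is routine and is included to complete the rate.

**Theorem 2.2** (margin lower bound). *If $p\ge6$, $d\ge9$ and $m\le(1-|\cos f|)/30$, then $n^*\ge\log(p-2)/(240m^2)$.*

**Theorem 2.3** (structure learning). *Let $m\le1$ and $\epsilon\in(0,1/2)$. In the restart & record regime, the tournament estimator recovers the graph of any member of $\mathcal N(p,d,m)$ with probability at least $1-\epsilon$, provided*
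$$n\ge c(\kappa)\big(d\log(2d)+m^{-2}\big)\log\frac p\epsilon,\qquad \frac{48\kappa}{m}\cdot\frac{CU\delta^{-1}}{(1-\delta^{-1})^2}\le N\le\infty.$$

This window is longer than that of Doddi et al. by a factor $12\kappa/m$, which we use to keep the windowing bias below the margin. Our optimality claims concern $n$, not $nN$.

**Corollary 2.4.** *Let $\bar d=\min\{d,m^{-4}\}$. Assume the hypotheses of Theorem 2.2 and $p\ge\bar d^{\,3/2}$. For every $\gamma\in(0,1)$,*
$$c(\gamma,f)\Big(\bar d^{\,1-\gamma}+\frac{\log p}{m^2}\Big)\le n^*\le c'(\kappa)\Big(\bar d\log\bar d+\frac1{m^2}\Big)\log p.$$
*In particular, with no degree constraint, $n^*=m^{-4+o(1)}$ as $m\to0$ whenever $p\ge m^{-6}$ and $\log p=m^{-o(1)}$.*

## 3 SIGN-SYNCHRONIZATION BASED ANALYSIS OF THE LOWER BOUND

Let $\Sigma\succeq\frac12I$ be a real covariance matrix whose coordinates are partitioned into *sites*. Each site $u$ receives an independent uniform sign $\sigma_u$. Let $S_\sigma$ be the diagonal matrix that assigns to each coordinate the sign of its site.

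For $0\le t\le1/4$, let $Y_t$ have $n$ rows which, given $\sigma$, are i.i.d. centered Gaussian with covariance $S_\sigma(\Sigma-tI)S_\sigma$. Fix a reference site $\mathsf a$ and define
$$c_u(t)=\mathbb E\big[\mathbb E[\sigma_{\mathsf a}\sigma_u\mid Y_t]^2\big],\qquad w_{uv}=n\|\Sigma_{uv}\|_F^2\,\mathbf 1\{u\ne v\},\qquad w_u=\sum_vw_{uv}.$$
Decreasing $t$ amounts to adding independent noise, so $c_u(t)$ is nondecreasing in $t$.

**Lemma 3.1** (percolation for Gaussian samples). *Let $u\ne\mathsf a$ and $0\le t<t+\eta\le1/4$. Put $\mathcal A=\eta^{-2}\sum_vw_{uv}c_v(t+\eta)$. Then*
$$\text{(a)}\quad\mathbb E\big|\mathbb E[\sigma_{\mathsf a}\sigma_u\mid Y_t]\big|\le\sqrt{\mathcal A},\qquad\qquad\text{(b)}\quad c_u(t)\le4\mathcal A+2^{-1/\sqrt{512w_u}}.$$

Information about the signs therefore travels along the entries of $\Sigma$, whereas the network is encoded in $\Sigma^{-1}$. We now construct two terminals $\mathsf a,\mathsf z$ that are adjacent in $\Sigma^{-1}$ but poorly connected in $\Sigma$.

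Fix an integer $\ell\ge2$ and $0<\theta\le1/40$. Let $b$ be a sufficiently large integer, and let $0<\mu\le b^{-\ell/2}$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\ell$ and $\theta$.

**Layers and channels:** Put $J=2\ell+1$. Layer $j\in\{0,\dots,J\}$ is indexed by the words of length $\min\{j,J-j\}$ over $[b]$. Layers $\ell$ and $\ell+1$ are called *wide*. Let $\mathbf 1_j$ be the positive constant vector of unit norm on layer $j$.

The matrix $T_j$ maps layer $j-1$ to layer $j$. We take $T_{\ell+1}=I$. For the other $j$, an entry of $T_j$ is $b^{-1/2}$ if one word is a prefix of the other, and zero otherwise. Thus
$$\|T_j\|=1,\qquad T_j\mathbf 1_{j-1}=\mathbf 1_j,\qquad T_j^T\mathbf 1_j=\mathbf 1_{j-1}.\tag{5}$$

Each word carries one variable in each of $\ell$ *channels*. Let $P$ be the adjacency matrix of the path on $[\ell]$, and let $Q=I+\theta P$. Set $Q_j=Q$, except that
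$$Q_{\ell+1}=I,\qquad Q_{\ell+2}=I+(1+\theta^2)\theta P.$$
Take a standard Gaussian $y_{\mathsf a}$ and centered Gaussians $\xi_j$ with covariance $I\otimes Q_j$, all independent. Define
$$y_0=\theta y_{\mathsf a}\mathbf e_1+\xi_0,\qquad y_j=\theta(T_j\otimes I)y_{j-1}+\xi_j.\tag{6}$$
Let $K_0$ be the precision matrix of $y=(y_{\mathsf a},y_0,\dots,y_J)$.

**The second terminal:** Let $\psi=Q^{-1}\mathbf e_\ell$, so that $\psi_1=(-\theta)^{\ell-1}/\det Q\ne0$. Note that $y_J\in\mathbb R^\ell$. Define a vector $\omega$, and a matrix $\bar K$ with one new coordinate $\mathsf z$, by
$$\omega^Ty=y_{\mathsf a}-\frac{\psi^Ty_J}{\theta^{J+1}\psi_1},\qquad \bar K=\begin{pmatrix}K_0&-\mu\omega\\-\mu\omega^T&1\end{pmatrix}.\tag{7}$$
The *first half* consists of $\mathsf a$ and layers $0,\dots,\ell$. The *second half* consists of the remaining layers and $\mathsf z$.

**Blocks and sites:** Replace every coordinate other than $\mathsf a,\mathsf z$ by a block of $D=b^{2\ell}$ nodes. The terminals remain single nodes. Call all these nodes the *core*. Let $V$ be the isometry sending each coordinate to the normalized indicator of its block.

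Let $\bar{\mathcal J}$ be the adjacency matrix of the matching between corresponding coordinates of the two wide layers. Let $\mathcal J$ match their corresponding nodes, so that $\mathcal JV=V\bar{\mathcal J}$. Define
$$\Sigma^{-1}=I-\theta\mathcal J+V(\bar K-I+\theta\bar{\mathcal J})V^T.\tag{8}$$

Each pair matched by $\mathcal J$ forms one *wide site*. Every other core node is a site by itself. Sites other than $\mathsf a,\mathsf z$ are *inner*. An inner site is *remote* if it is wide or lies in channel $\ell$.

**Lemma 3.2** (precision and covariance). *We have $\|\Sigma^{-1}-I\|\le8\theta$, and the following hold.*

*(a) $\Sigma^{-1}=I+V\bar ZV^T-\Lambda$, where $\Lambda=\theta\mathcal J+\mu(\mathbf e_{\mathsf a}\mathbf e_{\mathsf z}^T+\mathbf e_{\mathsf z}\mathbf e_{\mathsf a}^T)$. The symmetric matrix $\bar Z$ has no entries between the halves, has $O(b)$ nonzero entries per row, and satisfies $\||\bar Z|\|\le8\theta$.*

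*(b) Among the other sites, $\mathsf a$ is correlated only with those in channel $1$, and $\mathsf z$ only with remote ones. Inner sites whose channels differ by at least two are uncorrelated unless both are remote.*

*(c) For $n=b^{2\ell-1}$ and every inner site $u$,*
$$w_u\lesssim b^{-1},\qquad w_{u\mathsf z}\lesssim b^{-\ell-1},\qquad w_{\mathsf z}\lesssim b^{\ell-1},\qquad w_{\mathsf a}\lesssim b^{2\ell-1}.$$

**Lemma 3.3** (the terminals cannot be synchronized). *If $n\le b^{2\ell-1}$, then*
$$\mathbb E\big|\mathbb E[\sigma_{\mathsf a}\sigma_{\mathsf z}\mid Y_0]\big|\lesssim b^{-1/2}.$$

It remains to produce the dense $D\times D$ blocks of $\Sigma^{-1}$ from a network of degree about $\sqrt D$. For a real matrix $H$, write
$$\mathcal K(H)=(\iota I-H)^*(\iota I-H)=I+\iota(H-H^T)+H^TH.\tag{9}$$
Let $\mathcal U$ be diagonal, with entries $1$ on the first half and $\iota$ on the second. Put $\beta=1+40\theta$.

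**Lemma 3.4** (sparse realization). *There is a real matrix $H_1$ on the core and a set of helper nodes, $O(b^{3\ell+1})$ nodes in all, such that*
$$\mathcal K(H_1)=\beta\,\mathcal U^*\Sigma^{-1}\mathcal U\oplus K'$$
*for some matrix $K'$ on the helpers. The matrix $H_1$ has zero diagonal and $O(b^{\ell+1})$ nonzero entries per row and column. Moreover, $\|H_1\|\le8\sqrt\theta$ and $(H_1)_{\mathsf{za}}=-(H_1)_{\mathsf{az}}=\beta\mu/2$.*

## 4 PROOF OF MAIN THEOREMS

Both lower bounds use white inputs of equal variance and
$$h=\cos f\,I+\sin f\,H,\qquad\|H\|\le\varrho:=(1-|\cos f|)/10.\tag{10}$$
Then $\|h\|\le(1+|\cos f|)/2$, so correlations decay geometrically at a rate depending only on $f$.

By (3), $K$ is a multiple of $\mathcal K(H)$, whose spectrum lies in $[0.81,1.21]$. We choose the input variance, once and for all, so that $LI\preceq K\preceq UI$. By (9), an edge meets the margin condition whenever
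$$|H_{ij}-H_{ji}|\ge2m.\tag{11}$$

*Proof of Theorem 2.1.* Choose $\ell\ge2$ with $4/(2\ell+3)<\gamma$, and set
$$\theta=(\varrho/8)^2,\qquad b=\lfloor d^{1/(2\ell+3)}\rfloor,\qquad\mu=4m/\beta.$$
Then $m^2\le b^{-\ell-3/2}$. For large $d$ we have $\mu\le b^{-\ell/2}$ and $2n\le b^{2\ell-1}$. Let $H_1$ be given by Lemma 3.4. Its dimension $p_1$ satisfies $2p_1\le d^{3/2}\le p$ for large $d$.

*Step 1: enforcing the margin.* Add $p-2p_1$ spare nodes, and extend $H_1$ by zero. Let $\mathcal G$ be the union of the undirected support of $H_1$ and a path through all these nodes that does not use the edge $\mathsf{az}$.

We choose a real antisymmetric matrix $\Omega$ supported on $\mathcal G$. Set $|\Omega_{\mathsf{az}}|=2m$. On every other edge, choose $|\Omega_{ij}|\in[2m,10m]$ so that it

- differs from $|(H_1)_{ij}|$ and $|(H_1)_{ji}|$, and
- is at distance at least $2m$ from $|(H_1)_{ij}-(H_1)_{ji}|/2$.

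To choose the signs, we use Theorem 4.1.1 of Tropp (2015). For real $q\times q$ matrices $B_k$ and independent uniform signs, it gives
$$\mathbb E\Big\|\sum_k\pm B_k\Big\|\le\sqrt{2v\log(2q)},\qquad v=\max\Big\{\Big\|\sum_kB_kB_k^T\Big\|,\Big\|\sum_kB_k^TB_k\Big\|\Big\}.$$
Apply this with one summand for each edge among the original $p_1$ nodes, so that $v\lesssim m^2b^{\ell+1}$. The edges meeting spare nodes lie on a path and contribute at most $20m$ to the norm. Hence, for large $b$, some choice of signs gives
$$\|\Omega\|=O\big(m\sqrt{b^{\ell+1}\log b}\big)\le\varrho.$$

*Step 2: the family.* Let $H_\sigma=(S_\sigma\oplus I)H_1(S_\sigma\oplus I)$. Replace each of the $p_1$ original nodes $i$ by twins $i^+,i^-$, and denote each spare node $i$ by $i^+$. On these $p$ nodes define
$$H(\sigma)_{i^s j^{s'}}=\tfrac12\big(\Omega_{ij}+ss'(H_\sigma)_{ij}\big),\qquad s,s'\in\{\pm1\}.\tag{12}$$

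This matrix is block diagonal with respect to the span of the vectors $(\mathbf e_{i^+}-\mathbf e_{i^-})/\sqrt2$ and its orthogonal complement. On the span it acts as $H_\sigma$. On the complement it does not depend on $\sigma$ and has norm at most $\|\Omega\|$. So (10) holds.

Every edge of $\mathcal G$ other than $\mathsf{az}$ gives edges between all copies of its endpoints. By the choice of $|\Omega_{ij}|$, these have nonzero coefficients in both directions and satisfy (11). In particular, the graph is connected.

Between copies of $\mathsf a$ and $\mathsf z$, the entries (12) are antisymmetric and belong to $\{0,\pm2m\}$. The resulting edges satisfy (11) and are either
$$\{\mathsf a^+\mathsf z^+,\ \mathsf a^-\mathsf z^-\}\qquad\text{or}\qquad\{\mathsf a^+\mathsf z^-,\ \mathsf a^-\mathsf z^+\},$$
according to the value of $\sigma_{\mathsf a}\sigma_{\mathsf z}$.

There are no other edges. The maximum degree is $O(b^{\ell+1})\le\sqrt d$, so the two-hop degree is at most $d$. This proves membership in $\mathcal N(p,d,m)$, together with (a) and (b).

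*Step 3: reduction to hidden signs.* Let $\sigma$ be uniform and $N=\infty$. By Step 2 and Lemma 3.4, a fixed orthogonal change of basis splits each $X^r$ into two parts that are independent given $\sigma$. The law of one part does not depend on $\sigma$. The other is circular Gaussian with covariance a fixed multiple of $\mathcal U^*S_\sigma\Sigma S_\sigma\mathcal U$.

Multiply the second part by $\mathcal U$, rescale, and take real and imaginary parts. This gives $2n$ real samples, conditionally independent with covariance $S_\sigma\Sigma S_\sigma$, which carry all the information about $\sigma$.

Recovering the graph determines $\sigma_{\mathsf a}\sigma_{\mathsf z}$. By Lemma 3.3, the average success probability is therefore at most $1/2+O(b^{-1/2})\le0.505$.

*Step 4: finite windows.* The covariance of $X^r$ is $\Phi_x+O(1/N)$. The matrix $\mathbb E[X^r(X^r)^T]$ is $O(1/N)$, because partial sums of $e^{-2\iota fk}$ are bounded by $1/\sin f$. Second moments between distinct windows are bounded by $N^{-1}\sum_\tau|\tau|\,\|R_x(\tau)\|$.

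In both regimes, the Gaussian law of $(X^1,\dots,X^n)$ thus converges in total variation to its nondegenerate limit at $N=\infty$. Since the family is finite, (c) follows. ∎

*Proof of Theorem 2.2.* For $j=3,\dots,p$, let $H^{(j)}$ be antisymmetric, with entry $m$ above the diagonal on each edge of the path $1,2,\dots,p$ and on the additional edge $(1j)$. Conditions (10) and (11) hold, and the two-hop degree is at most $9$.

We have $\|\mathcal K(H^{(j)})-\mathcal K(H^{(j')})\|_F\le5m$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, the Kullback–Leibler divergence per sample is at most $(5m/0.81)^2\le40m^2$. By Fano's inequality, the error probability is at least
$$1-\frac{40nm^2+\log2}{\log(p-2)}.$$
This exceeds $1/3$ when $n<\log(p-2)/(240m^2)$. ∎

*Proof of Theorem 2.3.* After rescaling, $I\preceq K\preceq\kappa I$ and $|\Im K_{ij}|\ge m$ on edges. Let $\hat\Phi=\mathbb E[X^r(X^r)^*]$. The condition on $N$ gives
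$$\|\hat\Phi-\Phi_x\|\le N^{-1}\sum_\tau|\tau|\,\|R_x(\tau)\|\le m/(24\kappa^2).\tag{13}$$

Let $\mathcal E_t$ be the event that every $(2d+1)$-sparse unit vector $v\in\mathbb C^p$ satisfies
$$1/(2\kappa)\le v^*\Psi_tv\le2,\qquad v^*K\Psi_tKv\le2\kappa^2.\tag{14}$$
The Appendix shows that $\mathbb P(\mathcal E_t^c)\le\epsilon/(2\bar t)$. It also shows that, for $x\ge0$ and any fixed $M$ with $(2d+1)$-sparse rows and columns,
$$\mathbb P\Big(\mathcal E_t,\ \big|\Im\operatorname{tr}\big(M^*(\Psi_t-\hat\Phi)K\big)\big|>\frac{4\kappa\|M\|_F}{\sqrt{n_t}}(3+x)\Big)\le2e^{-x^2/2}.\tag{15}$$

Compare the true graph with a candidate that differs from it on a nonempty set $F$ of pairs $i<j$. Put $k_i=K\mathbf e_i$, $g_i^t=\hat k_i^t-k_i$ and $O_i^t=\Pi_i(I-\frac12\Psi_t)\Pi_i$. Lemma 2.1 gives $\Pi_ik_i=k_i$, so (4) becomes
$$g_i^t=O_i^tg_i^{t-1}-\tfrac12\Pi_i(\Psi_t-\Phi_x)k_i.\tag{16}$$
On $\mathcal E_t$ we have $\|O_i^t\|\le\rho$.

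A wrong vote by the pair $(ij)$ requires $|\Im g_i^{\bar t}[j]|\ge m/2$. So if the true graph does not win, there are signs $s_{ij}$ with
$$\Im\sum_{(ij)\in F}s_{ij}\,g_i^{\bar t}[j]\ge m|F|/4.\tag{17}$$

Fix $F$ and the signs. Define vectors backward in $t$ by
$$a_i^{\bar t}=\sum_{j:(ij)\in F}s_{ij}\mathbf e_j,\qquad a_i^{t-1}=O_i^ta_i^t,$$
and let $M_t$ have columns $a_i^t$. The rows and columns of $M_t$ are $(2d+1)$-sparse. It depends only on batches later than $t$, so (15) applies to it conditionally.

Unrolling (16), the sum in (17) equals
$$-\sum_i(a_i^0)^*k_i-\frac12\sum_{t,i}(a_i^t)^*(\hat\Phi-\Phi_x)k_i-\frac12\sum_t\operatorname{tr}\big(M_t^*(\Psi_t-\hat\Phi)K\big).\tag{18}$$
On $\bigcap_t\mathcal E_t$ we have
$$\sum_i\|a_i^t\|\le\rho^{\bar t-t}|F|,\qquad\|M_t\|_F\le\rho^{\bar t-t}\sqrt{|F|}.$$
By the choice of $\bar t$ and by (13), each of the first two terms of (18) then has modulus at most $m|F|/12$.

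Apply (15) with $x=4\sqrt{(\bar t-t+1)|F|\log(p/\epsilon)}$. There are at most $p^{2k}$ signed sets $F$ of size $k$. The exceptional events in (15) therefore have total probability at most
$$\sum_{k\ge1}\sum_{j\ge0}2p^{2k}(\epsilon/p)^{8(j+1)k}\le\epsilon/2.$$
Outside them, and on $\bigcap_t\mathcal E_t$, the imaginary part of the last term of (18) has modulus at most
$$14\kappa c_1^{-1/2}m|F|\sum_{j\ge0}\rho^{j/2}\sqrt{j+1}\le m|F|/24$$
when $c_1$ is large. This contradicts (17). With probability at least $1-\epsilon$, the true graph therefore wins every comparison.

Finally, $\sum_tn_t$ has the claimed order, because $d\log(2/m)\le d\log(2d)+1/m$. ∎

*Proof of Corollary 2.4.* For the lower bound, combine Theorem 2.2 with Theorem 2.1 applied to $\bar d$. If $\bar d<d_0$, adjust the constant.

For the upper bound, a node $i$ of degree $\Delta$ satisfies $\Delta m^2L^2\le\sum_j|K_{ij}|^2\le U^2$. Every member of the class thus has two-hop degree at most $\min\{d,\kappa^4m^{-4}\}$. Apply Theorem 2.3 with this value. ∎

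## 5 PROOFS OF THE SYNCHRONIZATION AND REALIZATION LEMMAS

We begin with the percolation inequality. The proof continuously reverses the coupling between one site and the rest, and moves the resulting derivatives onto fresh noise.

*Proof of Lemma 3.1.* A global sign flip changes neither the data law nor any product $\sigma_v\sigma_{v'}$. We may therefore condition on $\sigma_u=1$.

For $s\in[-1,1]$, let $\mathbb P_s$ be the joint law in which all covariances between site $u$ and the other sites are multiplied by $s$. Let $\varphi$ be measurable with $|\varphi|\le1$. Flipping all signs except $\sigma_u$ shows that $\mathbb E_{-1}[\sigma_{\mathsf a}\varphi]=-\mathbb E_1[\sigma_{\mathsf a}\varphi]$. Hence
$$\mathbb E[\sigma_{\mathsf a}\sigma_u\varphi(Y_t)]=\frac12\int_{-1}^1\frac d{ds}\mathbb E_s[\sigma_{\mathsf a}\varphi(Y_t)]\,ds.\tag{19}$$

Write $Y_t=Y_{t+\eta}+\sqrt\eta\,Z$, with $Z$ an independent standard Gaussian matrix. The function $y\mapsto\mathbb E\varphi(y+\sqrt\eta Z)$ is smooth. Its mixed derivative in two distinct entries $(k,i),(k,j)$ is $\eta^{-1}\mathbb E[\varphi(y+\sqrt\eta Z)Z_{ki}Z_{kj}]$. Gaussian interpolation therefore gives
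$$\frac d{ds}\mathbb E_s[\sigma_{\mathsf a}\varphi(Y_t)]=\frac1\eta\,\mathbb E_s\Big[\varphi(Y_t)\sum_{v\ne u}\sigma_{\mathsf a}\sigma_v\,q_v\Big],\qquad q_v=\sum_{k=1}^n\sum_{i\in u,\,j\in v}\Sigma_{ij}Z_{ki}Z_{kj}.$$

On the right we may replace $\sigma_{\mathsf a}\sigma_v$ by $\phi_v=\mathbb E_s[\sigma_{\mathsf a}\sigma_v\mid Y_{t+\eta}]$. The $q_v$ are mutually orthogonal and independent of $Y_{t+\eta}$, with $\mathbb Eq_v^2=w_{uv}$.

The observation $Y_{t+\eta}$ under $\mathbb P_s$ can be simulated from its version under $\mathbb P_1$ without knowing $\sigma$. To do so, multiply the columns in $u$ by $s$ and add independent Gaussian rows of covariance $(1-s^2)(\Sigma_{uu}-(t+\eta)I)$. Jensen's inequality then gives $\mathbb E_s\phi_v^2\le c_v(t+\eta)$. By Cauchy–Schwarz and (19),
$$\mathbb E[\sigma_{\mathsf a}\sigma_u\varphi(Y_t)]\le\sqrt{\mathcal A}\,\sup_s\big(\mathbb E_s\varphi(Y_t)^2\big)^{1/2}.\tag{20}$$
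Taking $\varphi$ to be the sign of the posterior mean proves (a).

For (b), assume $w_u>0$, since otherwise (a) gives $c_u(t)=0$. Put $k=(512w_u)^{-1/2}$, and let $\mathcal L=d\mathbb P_s/d\mathbb P_1$ be the likelihood ratio of $(\sigma,Y_t)$. We claim that
$$\mathbb P_s(\mathcal L>2)\le2^{1-k}.\tag{21}$$
This is trivial for $k<1$, so let $k\ge1$.

Given $\sigma$, let $\Gamma_s\succeq\frac14I$ be the row covariance of $Y_t$ under $\mathbb P_s$. Let $\lambda_i$ be the eigenvalues of $\Gamma_1^{-1/2}(\Gamma_s-\Gamma_1)\Gamma_1^{-1/2}$. Then $n\sum_i\lambda_i^2\le128w_u$, and in particular $k|\lambda_i|\le1/2$. A Gaussian integral, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives
$$\mathbb E_1[\mathcal L^{k+1}\mid\sigma]=\prod_i\big[(1+\lambda_i)^k(1-k\lambda_i)\big]^{-n/2}\le\exp\Big(nk^2\sum_i\lambda_i^2\Big)\le e^{1/4}.$$
Since $\mathbb P_s(\mathcal L>2)\le2^{-k}\mathbb E_1\mathcal L^{k+1}$, (21) follows.

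Now take $\varphi=\mathbb E[\sigma_{\mathsf a}\sigma_u\mid Y_t]$. By (21), $\mathbb E_s\varphi^2\le2c_u(t)+2^{1-k}$. So (20) yields
$$c_u(t)^2\le2\mathcal A\big(c_u(t)+2^{-k}\big).$$
Hence either $c_u(t)\le2^{-k}$ or $c_u(t)\le4\mathcal A$. ∎

*Proof of Lemma 3.2.* By (6), $K_0=(I-\theta\mathbf T)^T\mathbf Q^{-1}(I-\theta\mathbf T)$, where $\mathbf Q$ is the covariance of $(y_{\mathsf a},\xi_0,\dots,\xi_J)$. The matrices $\mathbf T$ and $\mathbf Q-I$ have nonnegative entries and norms at most $1$ and $3\theta$, respectively. The Neumann series gives $\||\mathbf Q^{-1}-I|\|\le4\theta$. Hence
$$\||K_0-I|\|\le(1+\theta)^2(1+4\theta)-1\le7\theta.$$
The norm of $\omega$ does not depend on $b$, so $\||\bar K-I|\|\le8\theta$ for large $b$.

The matrix (8) acts as $\bar K$ on the range of $V$, and as $I-\theta\mathcal J$ on its orthogonal complement. This proves the norm bound and gives
$$\Sigma=(I-\theta\mathcal J)^{-1}+V\big(\bar K^{-1}-(I-\theta\bar{\mathcal J})^{-1}\big)V^T.\tag{22}$$

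(a) In $K_0$, a word interacts only with itself, with its neighbors in the adjacent layers, and with words that share a successor with it. The vector $\omega$ has at most $\ell+1$ nonzero entries. Thus $\bar K$ has $O(b)$ nonzero entries per row.

Because $Q_{\ell+1}=I$, the only entries of $\bar K$ between the halves are $-\theta\bar{\mathcal J}$ and $\bar K_{\mathsf{az}}=\bar K_{\mathsf{za}}=-\mu$. Take $\bar Z$ to be the rest of $\bar K-I$.

(b) By (5),
$$y_j=\theta^{j+1}y_{\mathsf a}\,\mathbf 1_j\otimes\mathbf e_1+\tilde y_j,$$
where $\tilde y_j$ depends only on the $\xi_i$. The recursion does not mix channels, and every $Q_i$ is tridiagonal. So $K_0^{-1}$ links $\mathsf a$ only to channel $1$, and links only equal or adjacent channels to one another.

Put $\alpha=K_0^{-1}\omega=\operatorname{Cov}(y,\omega^Ty)$. The variable $y_{\mathsf a}$ cancels in (7), leaving a multiple of $\psi^T\tilde y_J$. Hence $\alpha_{\mathsf a}=0$. Using (5) again,
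$$\operatorname{Cov}(y_j,\psi^T\tilde y_J)=\theta^{J-j}\,\mathbf 1_j\otimes\Big(\sum_{i\le j}\theta^{2(j-i)}Q_i\Big)\psi.$$
Since $\theta^2Q_{\ell+1}+Q_{\ell+2}=(1+\theta^2)Q$, the sum is a multiple of $Q$ unless $j=\ell+1$. As $Q\psi=\mathbf e_\ell$, the vector $\alpha$ is supported on channel $\ell$ and the wide layer $\ell+1$.

Block inversion gives
$$\bar K^{-1}=\begin{pmatrix}K_0^{-1}+\nu\mu^2\alpha\alpha^T&\nu\mu\alpha\\ \nu\mu\alpha^T&\nu\end{pmatrix},\qquad\nu=(1-\mu^2\omega^T\alpha)^{-1}.\tag{23}$$
The matchings stay within channels, so (22) and (23) prove (b).

(c) The first term of (22) has no entries between distinct sites. In the second term, the row of an inner node has squared norm $O(1/D)$. Off the diagonal, column $\mathsf z$ of $\Sigma$ has norm $O(\mu)$ and entries $O(\mu/\sqrt D)$, by (23). Column $\mathsf a$ has norm $O(1)$. The claim follows from $n/D=1/b$ and $\mu^2\le b^{-\ell}$. ∎

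Two effects keep the terminals apart. Information is diluted on the wide layers, and it loses a factor of order $b$ at each change of channel.

*Proof of Lemma 3.3.* By monotonicity, take $n=b^{2\ell-1}$. Put $\eta=1/(8\ell+8)$ and $t_k=1/4-k\eta$, so that $t_{2\ell+2}=0$. Lemmas 3.1(b) and 3.2(c) give, for every inner site $u$,
$$c_u(t_{k+1})\lesssim\sum_vw_{uv}c_v(t_k)+b^{-3\ell}.\tag{24}$$

*Wide sites.* Let $s_k$ be the sum of $c_u(t_k)$ over the inner sites. There are $O(b^{3\ell})$ such sites, so $s_0\lesssim b^{3\ell}$. Summing (24) and using $w_{uv}=w_{vu}$,
$$s_{k+1}\lesssim w_{\mathsf a}+w_{\mathsf z}+s_k/b+1\lesssim b^{2\ell-1}+s_k/b.$$
Therefore $s_{\ell+1}\lesssim b^{2\ell-1}$.

The model is invariant under permuting the letters at each position of the words. It is also invariant under applying one permutation of $[D]$ to all blocks. These symmetries fix $\mathsf a$ and act transitively on the $b^{3\ell}$ wide sites of each channel. Consequently,
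$$c_u(t)\lesssim b^{-\ell-1}\qquad\text{for wide }u\text{ and }t\le t_{\ell+1}.\tag{25}$$

*Channels.* Let $\mathcal F_r$ consist of the inner sites that are wide or lie in a channel numbered at least $r$. We claim that
$$c_u(t_{\ell+1+r})\lesssim b^{-r}\qquad\text{for }u\in\mathcal F_r,\quad1\le r\le\ell.$$
For $r=1$ this follows from (24) and $w_u\lesssim1/b$.

Let $r\ge2$. Wide sites are covered by (25). By Lemma 3.2(b), any other $u\in\mathcal F_r$ is correlated only with sites in $\mathcal F_{r-1}\cup\{\mathsf z\}$. So (24) and induction give
$$c_u(t_{\ell+1+r})\lesssim b^{-1}b^{-(r-1)}+w_{u\mathsf z}+b^{-3\ell}\lesssim b^{-r}.$$

*The terminal.* The site $\mathsf z$ is correlated only with $\mathcal F_\ell$. Lemma 3.1(a), with $u=\mathsf z$ and $t=0$, therefore applies with $\mathcal A\lesssim w_{\mathsf z}b^{-\ell}\lesssim1/b$. ∎

*Proof of Lemma 3.4.* The matrix $\Lambda$ is a weighted matching between the halves. Hence $-\beta\,\mathcal U^*\Lambda\,\mathcal U=2\iota A$ for a real antisymmetric $A$ with at most one nonzero entry per row. We have $\|A\|\le\theta$ and $A_{\mathsf{az}}=-\beta\mu/2$, and $A^TA$ is diagonal. By Lemma 3.2(a),
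$$\beta\,\mathcal U^*\Sigma^{-1}\mathcal U=\beta(I+V\bar ZV^T)+2\iota A.\tag{26}$$

*A sparse Gram factor.* We first find a sparse $B_1$ with
$$B_1^TB_1=20\theta I+\beta V\bar ZV^T-A^TA.\tag{27}$$
Split each block into $b^\ell$ groups of $b^\ell$ nodes. Each terminal is a group by itself. With $\chi_g$ the normalized indicator of group $g$, write
$$\beta V\bar ZV^T=\sum_{g,g'}Z_{gg'}\chi_g\chi_{g'}^T.$$
The matrix $Z$ is $\beta\bar Z$ conjugated by an entrywise nonnegative isometry. So $\||Z|\|\le16\theta$, and $Z$ has $O(b^{\ell+1})$ nonzero entries per row. Taking a Perron vector on each component of $|Z|$ gives a positive vector $\pi$ with $|Z|\pi\le16\theta\pi$.

For each unordered pair $g\ne g'$ with $Z_{gg'}\ne0$, include in $B_1$ the row
$$\sqrt{|Z_{gg'}|}\,\Big(\sqrt{\pi_{g'}/\pi_g}\;\chi_g+\operatorname{sgn}(Z_{gg'})\sqrt{\pi_g/\pi_{g'}}\;\chi_{g'}\Big)^T.$$
Subtracting the Gram matrix of these rows from the right side of (27) leaves
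$$20\theta I-A^TA+\sum_g\Big(Z_{gg}-\sum_{g'\ne g}|Z_{gg'}|\frac{\pi_{g'}}{\pi_g}\Big)\chi_g\chi_g^T\ \succeq\ (4\theta-\theta^2)I.$$
This remainder is block diagonal over the groups. Append the rows of its square root to $B_1$, which gives (27).

The matrix $B_1$ has $O(b^{3\ell+1})$ rows. It has at most $2b^\ell$ nonzero entries per row and $O(b^{\ell+1})$ per column.

*Decoupling the helpers.* Define
$$B=\begin{pmatrix}\sqrt{20\theta}\,I\\B_1\end{pmatrix},\qquad B^+=\frac1{\sqrt{20\theta}}\begin{pmatrix}I&0\end{pmatrix},\qquad H_1=\begin{pmatrix}A&B^T\\B&-(BAB^+)^T\end{pmatrix}.$$
There is one helper for each row of $B$, and $B^+B=I$.

By (9), the helper–core block of $\mathcal K(H_1)$ is $BA-BAB^+B=0$. The core block is $I+2\iota A+A^TA+B^TB$, which equals (26) by (27).

The matrix $BAB^+$ has diagonal blocks $A$ and $0$, so $H_1$ has zero diagonal. The nonzero columns of $BAB^+$ are multiples of distinct columns of $B$, so the sparsity bounds hold for $H_1$. Finally, $\|B\|^2\le56\theta$ and $\|BAB^+\|\le2\theta$, which gives $\|H_1\|\le\sqrt{56\theta}+2\theta\le8\sqrt\theta$. ∎

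## 6 EXTENSIONS AND PATH FORWARD

At a single frequency, the product of $d$ and $m^{-2}$ can be replaced by their sum, up to logarithms. In the range $d\le m^{-4}$, neither exponent can be lowered. Three questions remain.

**Several frequencies:** Theorem 2.1 does not restrict estimators that see whole trajectories. The construction decouples the helpers from the core at one frequency only. We do not know whether a similar obstruction exists when two frequencies are observed.

**Computation:** The tournament takes exponential time. We have not shown that its rate can be reached in polynomial time.

**Lower-order factors:** The degree term lies between $d^{1-o(1)}$ and $d\log d\log p$. Its exact order is open, as is the optimal dependence on $U/L$.

## APPENDIX

*Probability of (14).* We use a standard bound (Vershynin, 2018, Theorem 4.6.1). There are universal $c,c'>0$ such that, for $n\ge c'q$, the sample covariance of $n$ i.i.d. centered Gaussian vectors in $\mathbb R^q$ lies between $3/4$ and $5/4$ times their covariance with probability at least $1-2e^{-cn}$.

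Apply this to the stacked real and imaginary parts of $X^r$, and of $KX^r$, restricted to each set of at most $2d+1$ coordinates. By (13), the spectrum of $\hat\Phi$ lies in $[23/(24\kappa),25/24]$. A union bound gives
$$\mathbb P(\mathcal E_t^c)\le4p^{2d+1}e^{-cn_t}\le\epsilon/(2\bar t)$$
when $c_1$ is large.

*Proof of (15).* We use a Lipschitz extension argument, as in Adamczak (2015). Write the batch as $Y=\Theta Z$, where $Z$ is a real standard Gaussian $2p\times n_t$ matrix and $\Theta\Theta^*=\hat\Phi$. Let
$$g(Z)=\Im\operatorname{tr}\big(M^*(YY^*/n_t-\hat\Phi)K\big),\qquad\lambda=4\kappa\|M\|_F/\sqrt{n_t}.$$
Since $\|\Theta\|\le\sqrt2$, differentiation gives
$$\|\nabla g\|_F\le\frac{\sqrt2}{n_t}\big(\|Y^*KM^*\|_F+\kappa\|Y^*M\|_F\big).\tag{28}$$
Thus $\mathbb E\|\nabla g\|_F^2\le\lambda^2$. As $\mathbb Eg=0$, the Gaussian Poincaré inequality and Chebyshev's inequality give $\mathbb P(|g|>3\lambda)\le1/9$.

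The two upper bounds in (14) define a convex set $\mathcal C$ of matrices $Z$. It contains $\mathcal E_t$, so it has probability at least $3/4$. The columns of both $M$ and $M^*$ are $(2d+1)$-sparse, so (28) is at most $\lambda$ on $\mathcal C$.

Extend $g|_{\mathcal C}$ to a $\lambda$-Lipschitz function $\tilde g$ on the whole space. Since $1/9+1/4<1/2$, a median of $\tilde g$ lies in $[-3\lambda,3\lambda]$. Gaussian concentration about the median gives
$$\mathbb P\big(|\tilde g|>(3+x)\lambda\big)\le2e^{-x^2/2}.$$
On $\mathcal E_t$ we have $g=\tilde g$, which proves (15). ∎
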